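\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\title{Exactly Constrained ReLU$^k$ Networks:\\ A Classification of Approximation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Net}{\Sigma_n^k(\A)}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\maketitle

\begin{abstract}
Shallow ReLU$^k$ networks can be made exactly divergence-free with no loss in approximation rate. This paper determines for which other differential constraints an algebraic rate survives. For every homogeneous constant-coefficient system on a bounded convex $C^1$ domain, the networks that satisfy the system exactly either fail to be dense in its Sobolev solutions, or converge algebraically, or converge only logarithmically. Once density holds, the rate is algebraic if and only if all associated varieties of the system are linear subspaces. Otherwise the worst-case $L^2$ error of $n$ neurons over the $H^r$ solutions of norm one is $(\log n)^{-r+o(1)}$, and on a ball its order is exactly $(\log n)^{-r}$. Maxwell's equations and the wave equation in two or more space dimensions are of this last kind. The lower bound allows trained hidden parameters and weights of any size. It rests on a stability inequality for the parameters of a network, which is polynomial in the width and assumes no separation between neurons.
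\end{abstract}

\section{Introduction}

Conservation laws, compatibility conditions and linear field equations often take the form
\[
\A(\partial)u=0,
\]
where $\A$ is a matrix of homogeneous polynomials. A neuron $a\,\sigma(w\cdot x+b)$ satisfies this system whenever $\A(w)a=0$. An algebraic condition on the weights therefore gives a mesh-free trial class in which the constraint holds exactly. The question is how much approximation power is lost in this way. Three lines of earlier work bear on it.

For \emph{linearized networks}, Liu, Mao and Xu~\cite{LMX} proved that $n$ fixed ReLU$^k$ neurons approximate $H^r$ functions in $\R^d$ at the rate $n^{-r/d}$ for $r\le(d+2k+1)/2$, extending work of Petrushev~\cite{Pet}. He, Liu and Tian~\cite{HLT} combined this result with the potentials of Costabel and McIntosh~\cite{CM}. They obtained an integral representation of divergence-free fields by divergence-free neurons, and showed that the constraint $\nabla\cdot u=0$ does not reduce the rate. Hu, Wang and Xu~\cite{HWX} then built exact de~Rham complexes from such neurons.

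For \emph{general constant-coefficient systems}, the Ehrenpreis--Palamodov principle describes solutions through the associated varieties of a polynomial module; see~\cite{AHS}. It has been used to design Gaussian process priors~\cite{HLR}. DeGenaro et al.~\cite{Flash} recently introduced shallow networks whose neurons solve Maxwell's equations, and proved that they approximate every global $L^2$ solution on bounded sets.

For \emph{plane wave methods}, Parolin, Huybrechs and Moiola~\cite{PHM} showed that real plane waves need exponentially large coefficients to approximate certain Helmholtz solutions in a disk. This is a statement about conditioning. It does not bound the number of terms, since a few terms may carry very large coefficients.

In this work we classify all homogeneous constraints. Let $E_n$ be the worst-case $L^2(\Omega)$ error, over solutions with $\|u\|_{H^r(\Omega)}\le1$, of the best ReLU$^k$ network with $n$ neurons that satisfies the constraint. Theorem~\ref{thm:main} shows that on a bounded convex $C^1$ domain there are only three possibilities:
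\[
E_n\gtrsim1,\qquad E_n=(\log n)^{-r+o(1)},\qquad E_n\lesssim n^{-\alpha}\ \text{ for some }\alpha>0.
\]
The symbol decides between them. The first case occurs when real plane waves do not detect all the equations. Apart from this, the third case occurs exactly when the associated varieties are linear subspaces. The divergence constraint is of the third kind. Maxwell's equations are of the second kind, also on the cube $[-1,1]^4$. There, reaching accuracy $\varepsilon$ with an exactly constrained network takes at least $\exp(c\,\varepsilon^{-1/r})$ neurons in the worst case, while polynomially many suffice without the constraint. The analogue of the integral representation in~\cite{HLT} then fails even for a generic smooth solution.

The density criterion is a duality argument in the spirit of Lin and Pinkus~\cite{LP}, and the algebraic case extends the potential argument of~\cite{HLT}. The main contribution is the logarithmic case, together with the fact that it covers every remaining system. Its proof must exclude networks in which nearly coincident neurons cancel with huge weights. Theorem~\ref{thm:stab} does so: for a scalar network $f$ with coefficients $c_j$ and a smooth test function $G$ of the appropriate support and parity,
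\[
\Bigl|\sum_{j=1}^n c_j\,G(w_j,b_j)\Bigr|\lesssim n^{d+2k+3}\,\|G\|_{C^{2d+k+2}}\,\|f\|_{L^1(\Omega)}.
\]
The coefficient bounds of~\cite{LMX2}, by comparison, depend on the separation of the neurons. We note that linear characteristic varieties also appear in a different problem. Meise, Taylor and Vogt~\cite{MTV} proved that a scalar operator has a continuous linear right inverse on $C^\infty(\Omega)$, for a bounded $C^1$ domain $\Omega$, only if its principal part is proportional to a product of real linear forms.

Section~\ref{sec:prelim} fixes notation and collects the algebra and the quoted results. Section~\ref{sec:stab} proves the stability inequality, and Section~\ref{sec:rates} proves the classification. Section~\ref{sec:examples} treats the standard systems, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

\subsection{Constrained networks}

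Let $d\ge2$ and $k\ge0$ be integers, and set $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise. Let $\Omega\subset\R^d$ be a bounded convex domain. Let $\A(\xi)$ be a real polynomial matrix with $N$ columns, whose rows are homogeneous of positive and possibly different degrees. A field is \emph{$\A$-free} if $\A(\partial)u=0$ in the sense of distributions. We write $H^r_\A(\Omega)$ for the $\A$-free fields in $H^r(\Omega,\C^N)$, and $L^2_\A=H^0_\A$.

Complex values are only a convenience: taking real and imaginary parts changes the width by at most a factor of two. The products $a\cdot b$ and $\langle u,\phi\rangle=\int u\cdot\phi$ are bilinear, and $\widehat\phi(z)=\int\phi(x)e^{iz\cdot x}\,dx$. Constants never depend on the width, on the parameters of a network, or on the target.

We consider networks
\begin{equation}\label{eq:net}
f(x)=p(x)+\sum_{j=1}^n a_j\,\sigma_k(w_j\cdot x+b_j),\qquad a_j\in\C^N,\quad (w_j,b_j)\in\Sp^{d-1}\times\R,
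\end{equation}
where $p$ is a polynomial field of degree at most $k$. On $\Omega$, the term $p$ can be replaced by a bounded number of further neurons. Let $\Net$ be the set of all networks \eqref{eq:net} that are $\A$-free in $\Omega$. For $r>0$ and $n\ge2$, put
\[
E_n:=\sup\Bigl\{\inf_{f\in\Net}\|u-f\|_{L^2(\Omega)}\ :\ u\in H^r_\A(\Omega),\ \|u\|_{H^r(\Omega)}\le1\Bigr\}.
\]
The constraint acts on each neuron separately; compare~\cite[Lemma~4.4]{HWX}.

\begin{lemma}\label{lem:neuron}
Every $f\in\Net$ has on $\Omega$ a representation \eqref{eq:net} with at most $n$ neurons in which $\A(w_j)a_j=0$ for all $j$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:flip}
\sigma_k(-t)=(-1)^{k+1}\sigma_k(t)+(-t)^k\quad\text{a.e.}
\end{equation}
After changing $p$, we may therefore assume that the hyperplanes $w_j\cdot x+b_j=0$ are distinct and meet $\Omega$. A row $\A_l$ of degree $\mu$ maps the $j$th neuron to $(\A_l(w_j)\cdot a_j)\,\sigma_k^{(\mu)}(w_j\cdot x+b_j)$. Near a point of $\Omega$ that lies only on the $j$th hyperplane, all other terms are smooth, whereas $\sigma_k^{(\mu)}$ is not smooth at $0$. Hence $\A_l(w_j)\cdot a_j=0$.
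\end{proof}

\begin{theorem}[Scalar rate, Theorem 2.2 of~\cite{LMX}]\label{thm:LMX}
Let $D\subset\R^{d'}$, $d'\ge1$, be a bounded Lipschitz domain, let $r\le(d'+2k+1)/2$ and $0\le s\le\min\{k,r\}$. Fix $n$ quasi-uniform parameters $(w_j,b_j)\in\Sp^{d'}$. For every $g\in H^r(D)$, some linear combination $g_n$ of the functions $\sigma_k(w_j\cdot x+b_j)$ satisfies
\[
\|g-g_n\|_{H^s(D)}\lesssim n^{-(r-s)/d'}\|g\|_{H^r(D)}.
\]
\end{theorem}

\subsection{Wave varieties}

Let $\Rg=\C[\xi_1,\dots,\xi_d]$, and let $I\subset\Rg^N$ be the module generated by the rows of $\A$. For $q\in\Rg^N$ define
\[
Z(q):=\{\xi\in\R^d\setminus\{0\}:\ q(\xi)\cdot a\ne0\text{ for some }a\in\ker\A(\xi)\},
\qquad J:=\{q:\ Z(q)=\emptyset\}.
\]
Thus $J$ consists of the equations satisfied by all real plane wave solutions. It is a graded module containing $I$. With subscripts denoting homogeneous parts, we shall use the condition
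\begin{equation}\tag{$\mathrm R_k$}\label{Rk}
J_m=I_m\qquad\text{for all }m>k.
\end{equation}

\begin{definition}
A \emph{wave variety} of $\A$ is an irreducible algebraic subset of $\C^d$ that is the Zariski closure of $Z(q)$ for some homogeneous $q\in\Rg^N$.
\end{definition}

The ideal $(J:q)=\{g\in\Rg:gq\in J\}$ is the vanishing ideal of $Z(q)$. So the wave varieties are the zero sets of the associated primes of $\Rg^N/J$, and there are finitely many. Each is a cone of positive dimension with Zariski dense real points, and hence is invariant under conjugation. Under \eqref{Rk} the quotient $J/I$ is finite-dimensional. The wave varieties are then the usual associated varieties of $\Rg^N/I$, with $\{0\}$ omitted.

For each wave variety $X$, choose finitely many homogeneous generators of the module $\{B\in\Rg^N:\A B=0\text{ on }X\}$. List all the resulting pairs as $(X_\nu,B_\nu)$.

\begin{lemma}\label{lem:alg}
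\begin{enumerate}
\item[(a)] $q\in J$ if and only if $q\cdot B_\nu=0$ on $X_\nu$ for every $\nu$.
\item[(b)] If a wave variety $X$ is not a linear subspace, there are a homogeneous $q\in\Rg^N$, a point $\zeta\in\C^d$ and a vector $a\in\C^N$ with
\begin{equation}\label{eq:evan}
Z(q)\subset X,\qquad \A(\zeta)a=0,\qquad q(\zeta)\cdot a\ne0,\qquad \Re\zeta\notin X.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $q$ is homogeneous and $\mathfrak p=(J:q)$ is prime, with zero set $X$. We claim that $q\cdot B_\nu\notin\mathfrak p$ for some $\nu$ with $X_\nu=X$. If not, $q$ lies in the row space of $\A$ over the fraction field of $\Rg/\mathfrak p$. Then $gq\in I+\mathfrak p\Rg^N$ for some $g\notin\mathfrak p$. Evaluating at $\xi\in Z(q)\subset X$ and pairing with $\ker\A(\xi)$ gives $g(\xi)=0$. Hence $g\in\mathfrak p$, a contradiction.

(a) Let $J'$ be the graded module defined by the stated conditions. Since real points are dense in each $X_\nu$, we have $J\subset J'$. If $J'\ne J$, then $J'/J$ has an associated prime $(J:q)$ with $q\in J'$ homogeneous. This contradicts the claim.

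(b) Take $q$ and $\nu$ as in the claim, and let $U\subset X$ be the nonempty Zariski open set where $q\cdot B_\nu\ne0$. It suffices to find $\zeta\in U$ with $\Re\zeta\notin X$ and to set $a=B_\nu(\zeta)$. Suppose that $\zeta+\bar\zeta\in X$ for all $\zeta\in U$. Let $h$ parametrize an open piece of the regular part of $U$ holomorphically by a ball. For $P\in\mathfrak p$, the holomorphic function
\[
(s,s')\mapsto P\bigl(h(s)+\overline{h(\overline{s'})}\bigr)
\]
vanishes for $s'=\bar s$, and so vanishes identically. The image of $h$ and its conjugate are both Zariski dense in $X$. Therefore $X+X\subset X$, and the cone $X$ is a linear subspace.
\end{proof}

\subsection{Results from several complex variables}

The upper bounds use four classical facts. In the first two, $\T$ is any complex polynomial matrix.

\begin{enumerate}
\item[(F1)] On a convex open set, the system $\T(\partial)v=g$ with smooth $g$ has a smooth solution if $q(\partial)\cdot g=0$ for all polynomial vectors $q$ with $\T^\top q=0$. See~\cite[Theorem 7.6.13]{Hor}.
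\item[(F2)] There is $N_0=N_0(\T)$ with the following property. For every Lipschitz plurisubharmonic $\varphi$ there is $C$ such that, for every entire vector function $\Phi$, some entire $\Psi$ satisfies $\T\Psi=\T\Phi$ and
\[
\int|\Psi|^2e^{-\varphi}(1+|z|^2)^{-N_0}\le C\int|\T\Phi|^2e^{-\varphi}.
\]
See~\cite[Theorem 7.6.11]{Hor}.
\item[(F3)] Let $X$ be an irreducible algebraic set and $K\subset X$ a compact set that is not pluripolar in the regular part of $X$. For each compact $K'\subset X$ there is $C$ with $\sup_{K'}|g|\le C^{\deg g}\sup_K|g|$ for all polynomials $g$. This is due to Sadullaev~\cite{Sad}.
\item[(F4)] The map $q\mapsto(q\cdot B_\nu|_{X_\nu})_\nu$, from entire $\C^N$-valued functions to $\prod_\nu\mathcal O(X_\nu)$, has closed range for locally uniform convergence. This follows from Cartan's Theorem~B and the closedness of the sections of a coherent subsheaf~\cite{GR}.
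\end{enumerate}

\section{Stability of the Parameters of a \texorpdfstring{ReLU$^k$}{ReLUk} Network}\label{sec:stab}

The individual coefficients of a network cannot be bounded by the function it represents, because two neurons may almost cancel. We show that smooth averages of the coefficients can be bounded, with a loss that is only polynomial in the width. The tool is a recurrence for exponential sums. Estimates of this type belong to Tur\'an's power sum method~\cite{Tur}, and a similar recurrence is used for sparse Fourier interpolation in~\cite{CKPS}.

\begin{lemma}\label{lem:turan}
Let $F(z)=\sum_jc_je^{i\theta_j\cdot z}$ have at most $n$ terms, with $\theta_j\in\R^d$. For all $z,v\in\R^d$,
\[
|F(z)|\le e\sum_{l\ge1}(1+1/n)^{-l}\,|F(z+lv)|.
\]
\end{lemma}

\begin{proof}
Put $s_j=e^{i\theta_j\cdot v}$ and $\varrho=1+1/n$, and expand
\[
O(s)=\prod_j\frac{1-\bar s_js}{1-\bar s_js/\varrho^2}=1+\sum_{l\ge1}o_ls^l .
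\]
This function is holomorphic for $|s|<\varrho^2$, and each factor has modulus $\varrho$ on $|s|=\varrho$. Thus $|o_l|\le\varrho^n\varrho^{-l}\le e\varrho^{-l}$. Since $O(s_j)=0$ for all $j$, we have $F(z)+\sum_{l\ge1}o_lF(z+lv)=0$.
\end{proof}

\begin{theorem}[Stability without separation]\label{thm:stab}
Let $\mathcal K\subset\Sp^{d-1}\times\R$ be a compact set of parameters whose hyperplanes meet $\Omega$. Let $G$ be smooth and supported in $\mathcal K$, with $G(-w,-b)=(-1)^{k+1}G(w,b)$. Then every scalar network $f=p+\sum_{j=1}^nc_j\sigma_k(w_j\cdot x+b_j)$ with $\deg p\le k$ satisfies
\begin{equation}\label{eq:stab}
\Bigl|\sum_{j=1}^nc_jG(w_j,b_j)\Bigr|\le C\,n^{d+2k+3}\,\|G\|_{C^{2d+k+2}}\,\|f\|_{L^1(\Omega)},
\end{equation}
where $C$ depends only on $d$, $k$, $\Omega$ and $\mathcal K$.
\end{theorem}

\begin{proof}
\emph{Step 1: localization.} Given a parameter in $\mathcal K$, make a rigid motion and a dilation such that, in coordinates $x=(y,t)\in\R^{d-1}\times\R$, its hyperplane is $t=0$ and $\{|y|<1,\ |t|<4\}\subset\Omega$. The hyperplanes $t=\beta+\gamma\cdot y$ with $|\beta|<1$ and $|\gamma|<1$ form a neighborhood of this one. By a fixed finite even partition of unity, we may assume that $G$ is supported in such a neighborhood.

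By \eqref{eq:flip} and the parity of $G$, we may change the orientation of any neuron without changing either side of \eqref{eq:stab}. So assume that the last component of each $w_j$ satisfies $w_{j,d}\ge0$. If $w_{j,d}>0$, the $j$th term of $f$ equals $c_j'\sigma_k(t-\beta_j-\gamma_j\cdot y)$ with $c_j'=w_{j,d}^kc_j$. The sum in \eqref{eq:stab} becomes $\sum c_j'g(\gamma_j,\beta_j)$, where $g=w_d^{-k}G$ is supported in $\{|\gamma|<1,\ |\beta|<1\}$.

\emph{Step 2: a bound in a thin cone.} The $2\delta$-neighborhood of a hyperplane meets a fixed bounded set in volume $O(\delta)$. Take $\delta=c/n$ with $c=c(d)\le1/2$ small. We can then choose $|y_0|<1/2$, $t_-\in(-3,-2)$ and $t_+\in(2,3)$ such that the two points $(y_0,t_\pm)$ have distance at least $2\delta$ from all $n$ hyperplanes. Let $\mathcal N$ be the set of $j$ whose hyperplane separates these two points. It contains every $j$ with $g(\gamma_j,\beta_j)\ne0$. Define
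\[
F(z)=\sum_{j\in\mathcal N}c_j'\,e^{i(\gamma_j,\beta_j)\cdot z},\qquad z\in\R^d.
\]
Fix $y$ with $|y-y_0|<\delta$. On the interval $(t_--\delta,\,t_++\delta)$, a neuron with $j\notin\mathcal N$ is a polynomial in $t$ of degree at most $k$. A neuron with $j\in\mathcal N$ has its knot $\beta_j+\gamma_j\cdot y$ in $(t_-,t_+)$. Let $\chi$ be a cutoff supported in the larger interval and equal to one on the smaller, with $|\chi^{(l)}|\lesssim n^l$. Integration by parts gives
\[
k!\,F(\lambda y,\lambda)=(-1)^{k+1}\int f(y,t)\,\partial_t^{k+1}\bigl(\chi(t)e^{i\lambda t}\bigr)\,dt .
\]
Hence $|F(\lambda y,\lambda)|\lesssim(n+|\lambda|)^{k+1}\int_{-4}^4|f(y,t)|\,dt$. For $L\ge n$ and
\[
\Gamma_L=\{(\lambda y,\lambda):0<\lambda<L,\ |y-y_0|<\delta\},
\]
integration in $y$ and $\lambda$ yields
\begin{equation}\label{eq:cone}
\int_{\Gamma_L}|F(z)|\,dz\lesssim L^{d+k+1}\|f\|_{L^1(\Omega)}.
\end{equation}

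\emph{Step 3: a bound everywhere.} Fix $z\in\R^d$ and put $L=5(1+|z|)/\delta$. Let $v$ range over the unit ball centered at $L(y_0,1)$. For $l\ge1$, the point $z+lv$ is within $lL\delta/5$ of $lL(y_0,1)$, and therefore lies in $\Gamma_{2lL}$. Integrate Lemma~\ref{lem:turan} over $v$ and use \eqref{eq:cone}:
\[
|F(z)|\lesssim\sum_{l\ge1}(1+1/n)^{-l}\,l^{-d}(lL)^{d+k+1}\|f\|_{L^1(\Omega)}
\lesssim n^{d+2k+3}(1+|z|)^{d+k+1}\|f\|_{L^1(\Omega)}.
\]
Finally, Fourier inversion gives $\sum c_j'g(\gamma_j,\beta_j)=(2\pi)^{-d}\int\widehat g(-z)F(z)\,dz$. Since $|\widehat g(z)|\lesssim(1+|z|)^{-2d-k-2}\|G\|_{C^{2d+k+2}}$, the theorem follows.
\end{proof}

\section{Exactly Constrained Networks and Their Error Rates}\label{sec:rates}

\subsection{The classification}

\begin{theorem}[Classification of approximation rates]\label{thm:main}
Let $\Omega\subset\R^d$ be a bounded convex domain with $C^1$ boundary, and let $k\ge0$ and $r>0$. Exactly one of the following holds.
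\begin{enumerate}
\item[(i)] Condition \eqref{Rk} fails. Then some $\A$-free polynomial field has positive $L^2(\Omega)$ distance from $\bigcup_n\Net$.
\item[(ii)] Condition \eqref{Rk} holds, and some wave variety is not a linear subspace. Then, for every $r'<r$,
\[
(\log n)^{-r}\lesssim E_n\lesssim(\log n)^{-r'}.
\]
If $\Omega$ is a ball, then $E_n\simeq(\log n)^{-r}$.
\item[(iii)] Condition \eqref{Rk} holds, and all wave varieties are linear subspaces. Let $d_*$ be their largest dimension, with $d_*=1$ if there are none. Then
\[
E_n\lesssim n^{-\alpha},\qquad \alpha=\frac r{d_*}\cdot\frac{k+1}{\max\{r,\,k+s_1\}},
\]
where $s_1$ depends only on $\A$. Hidden parameters fixed in advance suffice.
\end{enumerate}
The $C^1$ hypothesis is needed only for the lower bound in (ii).
\end{theorem}

\begin{proof}[Proof of (i)]
Take $q\in J_m\setminus I_m$ with $m>k$. By Lemma~\ref{lem:neuron}, $q(\partial)\cdot f=0$ for every $f\in\Net$, and this equation passes to $L^2$ limits. The pairing $(q,u)\mapsto q(\partial)\cdot u$ identifies the homogeneous polynomial fields of degree $m$ with the dual of $\Rg^N_m$. The annihilator of $I_m$ consists of the $\A$-free ones. So one of them has $q(\partial)\cdot u\ne0$.
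\end{proof}

The other two cases are proved in the next three subsections.

\subsection{The logarithmic lower bound}

We construct functionals that are exponentially small on real plane wave solutions but not on an evanescent one. Theorem~\ref{thm:stab} transfers this smallness from single neurons to whole networks.

\begin{proposition}\label{prop:lower}
Let $X$ be an algebraic cone, let $q$ be homogeneous, and let $\zeta=\xi+i\eta$ and $a$ satisfy \eqref{eq:evan}. Suppose that some $x_0\in\partial\Omega$ satisfies
\begin{equation}\label{eq:half}
\bigcup_{t>0}t(\Omega-x_0)=\{x:\eta\cdot x>0\}.
\end{equation}
Then there is $c>0$ with the following property. For every large integer $M$ there is an $\A$-free $u\in C^\infty(\overline\Omega)$, with $\|u\|_{H^t(\Omega)}\le C_tM^t$ for all $t\ge0$, such that $\|u-f\|_{L^2(\Omega)}>c$ in each of these cases:
\begin{enumerate}
\item[(a)] $f\in\Net$ and $n\le e^{cM}$;
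\item[(b)] $f=\sum_jf_j$ is a finite sum, where $f_j=a_jg_j(w_j\cdot x)$, $g_j$ is continuous, $w_j\in\Sp^{d-1}$, $\A(w_j)a_j=0$, and $\sum_j\|f_j\|_{L^1(\Omega)}\le e^{cM}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume $x_0=0$. Multiplying $q$ by a power of a linear form that does not vanish at $\zeta$, we may also assume $\mu:=\deg q>k$.

\emph{Step 1: a test function.} We first find $\phi\in C_c^\infty(\{\eta\cdot x>0\})$ with
\begin{equation}\label{eq:phi}
\widehat\phi(\zeta)=1,\qquad|\widehat\phi|\le1/4\ \text{ on }X\cap\R^d.
\end{equation}
Use orthonormal coordinates $x=(x',x_d)$ with $\eta=|\eta|e_d$. Since $\xi\notin X$, only finitely many real $\tau$ satisfy $(\xi',\tau)\in X$. Distinct exponentials are linearly independent on $(0,\infty)$. So we can choose $\phi_2\in C_c^\infty(0,\infty)$ whose transform vanishes at these $\tau$ and equals one at $\xi_d+i|\eta|$. Let $\phi_1\in C_c^\infty(\R^{d-1})$ be nonnegative with integral one, and set
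\[
\phi(x)=\epsilon^{d-1}\phi_1(\epsilon x')e^{-i\xi'\cdot x'}\phi_2(x_d),
\qquad
\widehat\phi(z',\tau)=\widehat\phi_1\bigl((z'-\xi')/\epsilon\bigr)\widehat\phi_2(\tau).
\]
Then $\widehat\phi(\zeta)=1$. The compact set $\{(\xi',\tau):\tau\in\R,\ |\widehat\phi_2(\tau)|\ge1/4\}$ has positive distance from $X$. Since $|\widehat\phi_1|\le1$ and $\widehat\phi_1$ tends to zero at infinity, \eqref{eq:phi} holds for small $\epsilon$.

The sets $t\Omega$ increase with $t$. By \eqref{eq:half}, after replacing $\phi$ by $t^d\phi(t\,\cdot)$ and $\zeta$ by $t\zeta$, the convex hull $K$ of $\operatorname{supp}\phi$ is a compact subset of $\Omega$. Let $\phi^{*m}$ be the $m$-fold convolution, and define
\[
\phi_m=m^d\phi^{*m}(m\,\cdot),\qquad \Lm_mu=\langle q(\partial)\cdot u,\phi_m\rangle .
\]
Then $\operatorname{supp}\phi_m\subset K$ and $\widehat\phi_m(z)=\widehat\phi(z/m)^m$.

\emph{Step 2: $\Lm_m$ is small on networks.} Write $f\in\Net$ as in Lemma~\ref{lem:neuron}. Since $\mu>k$, we have $\Lm_mf=\sum_j(q(w_j)\cdot a_j)\,h_m(w_j,b_j)$, where
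\[
h_m(w,b)=\langle\sigma_k^{(\mu)}(w\cdot x+b),\phi_m\rangle
=\frac{k!\,m^{\mu-k}}{2\pi}\int_\R(i\lambda)^{\mu-k-1}e^{im\lambda b}\,\widehat\phi(\lambda w)^m\,d\lambda .
\]
The function $h_m$ is smooth and vanishes unless the hyperplane meets $K$. It satisfies $h_m(-w,-b)=(-1)^{\mu-k-1}h_m(w,b)$.

As $\widehat\phi$ is a Schwartz function on $\R^d$, the set
\[
W=\Bigl\{w\in\Sp^{d-1}:\sup_{\lambda\in\R}|\widehat\phi(\lambda w)|<1/2\Bigr\}
\]
is open. It is symmetric and contains $X\cap\Sp^{d-1}$. Choose an even $\chi\in C_c^\infty(W)$ equal to one on $X\cap\Sp^{d-1}$. Because $Z(q)\subset X$, we have $q(w_j)\cdot a_j=0$ unless $w_j\in X$. Thus
\[
\Lm_mf=\sum_ja_j\cdot G_m(w_j,b_j),\qquad G_m(w,b)=\chi(w)\,q(w)\,h_m(w,b).
\]
The components of $G_m$ have the parity required in Theorem~\ref{thm:stab}, and a support in a fixed compact set. Differentiate the integral for $h_m$ at most $s$ times at a point with $w\in W$. Each resulting term keeps at least $m-s-1$ factors bounded by $1/2$, and one more rapidly decreasing factor. Hence $\|G_m\|_{C^s}\le C_sm^{\mu-k+s}2^{-m}$ for $m>s$. Theorem~\ref{thm:stab}, applied to each component, gives for large $m$
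\begin{equation}\label{eq:small}
|\Lm_mf|\le Cm^C2^{-m}\,n^{d+2k+3}\,\|f\|_{L^1(\Omega)}.
\end{equation}

For a term $f_j$ as in (b), $\Lm_mf_j$ vanishes unless $w_j\in X$. In that case it equals $(-1)^\mu(q(w_j)\cdot a_j)\int g_j\rho^{(\mu)}$, where $\rho$ is the push-forward of $\phi_m$ under $x\mapsto w_j\cdot x$. This function is supported in $w_j\cdot K$ and has transform $\widehat\phi(\lambda w_j/m)^m$. So $|\rho^{(\mu)}|\lesssim m^{\mu+1}2^{-m}$. Hyperplanes that meet $K$ cut $\Omega$ in sections of area $\gtrsim1$. Therefore
\begin{equation}\label{eq:small2}
|\Lm_mf_j|\le Cm^C2^{-m}\|f_j\|_{L^1(\Omega)}.
\end{equation}

\emph{Step 3: a smooth field that nearly attains the norm.} Let $\|\Lm_m\|$ be the norm of $\Lm_m$ on $L^2_\A(\Omega)$. The field $ae^{im\zeta\cdot x}$ is $\A$-free and bounded by $|a|$ on $\Omega$, and $\Lm_m$ maps it to $(im)^\mu q(\zeta)\cdot a$. Together with Young's inequality, this gives constants $0<c_0\le1\le A$ with
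\[
c_0\le\|\Lm_m\|\le A^m\qquad(m\ge1).
\]
In particular $\|\Lm_{2M}\|/\|\Lm_M\|\ge(c_0/A)^M$. So some $m\in[M,2M)$ satisfies $\|\Lm_{m+1}\|\ge(c_0/A)\|\Lm_m\|$.

Take $v\in L^2_\A(\Omega)$ of norm one with $|\Lm_{m+1}v|\ge\frac12\|\Lm_{m+1}\|$, and set
\[
u(x)=\int v\Bigl(\frac{mx+y}{m+1}\Bigr)\phi(y)\,dy.
\]
By convexity, $u$ is defined and smooth near $\overline\Omega$. It is $\A$-free, because the rows of $\A$ are homogeneous. A derivative in $x$ can be moved onto $\phi$ at the cost of a factor $m$, so $\|u\|_{H^t}\le C_tm^t$. Since $\langle g,\phi_m\rangle=\int g\bigl(\frac{y_1+\dots+y_m}{m}\bigr)\prod_l\phi(y_l)\,dy$, we also have
\[
\Lm_mu=\Bigl(\frac m{m+1}\Bigr)^\mu\Lm_{m+1}v,\qquad\text{so}\qquad|\Lm_mu|\ge2c_1\|\Lm_m\|,\quad c_1=2^{-\mu-2}c_0/A.
\]
If $f\in L^2_\A(\Omega)$ and $\|u-f\|_{L^2}\le c_1$, it follows that $|\Lm_mf|\ge c_1\|\Lm_m\|\ge c_0c_1$ and $\|f\|_{L^1}\lesssim1$. For small $c$ and large $M$, this contradicts \eqref{eq:small} in case (a) and \eqref{eq:small2} in case (b).
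\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Lemma~\ref{lem:alg}(b) provides \eqref{eq:evan}. The vector $\eta=\Im\zeta$ is nonzero, since a real $\zeta$ would lie in $Z(q)\cup\{0\}\subset X$. Let $x_0$ minimize $\eta\cdot x$ over $\overline\Omega$. As $\partial\Omega$ is $C^1$, \eqref{eq:half} holds. Apply Proposition~\ref{prop:lower}(a) with $M\simeq\log n$ so large that $n\le e^{cM}$, and normalize $u$ in $H^r$.
\end{proof}

\subsection{The logarithmic upper bound}

After a translation and a dilation, we assume that $0\in\Omega$ and that $\Omega$ lies in the unit ball. We first approximate by $\A$-free polynomials and then convert these into networks. For a field on $\C^d$, write $\|p\|_\circ=\sup_{|z|\le1}|p(z)|$. The first two lemmas are standard in form.

\begin{lemma}[Smoothing]\label{lem:smooth}
For $u\in H^r_\A(\Omega)$ and $0<\delta\le1/4$, there is a field $u_\delta$, smooth and $\A$-free near $\overline\Omega$, such that for all integers $t\ge0$
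\[
\|u-u_\delta\|_{L^2(\Omega)}\lesssim\delta^r\|u\|_{H^r(\Omega)},\qquad
\|u_\delta\|_{H^t(\Omega)}\le C_t\,\delta^{\min\{0,r-t\}}\|u\|_{H^r(\Omega)}.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ contain the ball $\{|y|<2\varrho\}$. Choose $\rho\in C_c^\infty((1,2)\times\{|y|<\varrho\})$ with $\int\rho P=P(0)$ for all polynomials $P(\tau,y)$ of degree at most $\lceil r\rceil$. Set
\[
u_\delta(x)=\int u\bigl(x+\delta(y-\tau x)\bigr)\rho(\tau,y)\,d\tau\,dy.
\]
By convexity this is defined near $\overline\Omega$, and by homogeneity it is $\A$-free. For integer $r$, the first bound follows from Taylor's formula in $\delta$, and the second by moving excess derivatives onto $\rho$. Both hold for unconstrained $u$, so interpolation gives the general case.
\end{proof}

\begin{lemma}[Solvability with a finite loss]\label{lem:solve}
Let $\T$ be a polynomial matrix in $d'$ variables. There is $s_0=s_0(\T)$ with the following property. Let $D\subset\R^{d'}$ be a bounded convex domain, $s\ge0$ an integer, and $v_0$ smooth near $\overline D$. Then some $v\in C^s(\overline D)$ satisfies $\T(\partial)v=\T(\partial)v_0$ in $D$ and
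\[
\|v\|_{C^s(\overline D)}\le C(\T,D,s)\,\|\T(\partial)v_0\|_{C^{s+s_0}(\overline D)}.
\]
\end{lemma}

\begin{proof}
By Sobolev embedding, it suffices to prove this with $H^s$ norms. Put $g=\T(\partial)v_0$ and $\T^*=\T(-\partial)^\top$. For $\psi\in C_c^\infty(D)$, let $\kappa$ be the norm of $\T^*\psi$ in the dual of $H^s(D)$. With $H(z)=\sup_{x\in D}(-\Im z\cdot x)$, we have
\[
|\T(iz)^\top\widehat\psi(z)|\lesssim\kappa\,(1+|z|)^se^{H(z)}.
\]
Apply (F2) to $\T(iz)^\top$ with $\varphi=2H+(s+d'+1)\log(1+|z|^2)$, and use the mean value inequality. We obtain an entire $\Psi$ with
\[
\T(iz)^\top\Psi=\T(iz)^\top\widehat\psi,\qquad|\Psi(z)|\lesssim\kappa\,(1+|z|)^{s+d'+1+N_0}e^{H(z)}.
\]
By the Paley--Wiener--Schwartz theorem, $\Psi$ is the transform of a distribution $\psi'$ supported in $\overline D$. It satisfies $\T^*\psi'=\T^*\psi$ and $\|\psi'\|_{H^{-s'}(\R^{d'})}\lesssim\kappa$, where $s'=s+2d'+1+N_0$. Distributions in $H^{-s'}$ supported in $\overline D$ act boundedly on $H^{s'}(D)$, since $D$ is Lipschitz. Therefore
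\[
|\langle g,\psi\rangle|=|\langle v_0,\T^*\psi\rangle|=|\langle g,\psi'\rangle|\lesssim\kappa\,\|g\|_{H^{s'}(D)}.
\]
The Hahn--Banach theorem gives $v\in H^s(D)$, of norm $\lesssim\|g\|_{H^{s'}(D)}$, with $\langle v,\T^*\psi\rangle=\langle g,\psi\rangle$ for all $\psi$.
\end{proof}

\begin{proposition}[Constrained polynomial approximation]\label{prop:poly}
Let $u\in H^r_\A(\Omega)$ have norm at most one, and let $0<r'<r$. For every $m\ge1$ there is an $\A$-free polynomial field $p$ of degree at most $Cm$, whose homogeneous parts satisfy $\|p_j\|_\circ\le e^{Cm}$, such that
\[
\|u-p\|_{L^2(\Omega)}\lesssim m^{-r'}.
\]
If $\Omega$ is the unit ball, one may take $r'=r$.
\end{proposition}

\begin{proof}
\emph{The ball.} Let $p$ be the $L^2(\Omega)$ projection of $u$ onto polynomial fields of degree at most $m$. Jackson's theorem gives the error bound, and the coefficients of $p$ are classically bounded by $C^m\|p\|_{L^2(\Omega)}$. It remains to see that $p$ is $\A$-free, which reflects a known commutation property of projections on the ball (compare~\cite{LX}). For a row $\A_l$ of degree $\mu\le m$, put
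\[
\psi=(1-|x|^2)^\mu\,\overline{\A_l(\partial)\cdot p}\in H_0^\mu(\Omega).
\]
Then $\A_l(-\partial)\psi$ has degree at most $m$. Hence
\[
\int_\Omega(1-|x|^2)^\mu|\A_l(\partial)\cdot p|^2=\langle p,\A_l(-\partial)\psi\rangle=\langle u,\A_l(-\partial)\psi\rangle=0.
\]

\emph{A general convex domain.} Let $\mu_0$ be the largest degree of a row, and let $t$ be a large integer. Suppose first that $u$ is $\A$-free with $\|u\|_{C^t(\overline\Omega)}\le1$. Extend it to a compactly supported $\tilde u$ with $\|\tilde u\|_{W^{t,\infty}}\lesssim1$. Take $\rho$ with $\widehat\rho\in C_c^\infty(\{|\xi|<1\})$ equal to one near $0$, and put $u^m=m^d\rho(m\,\cdot)*\tilde u$. This field is entire, with
\[
|u^m(z)|\lesssim e^{m|\Im z|},\qquad\|u-u^m\|_{L^\infty(\Omega)}\lesssim m^{-t}.
\]
Write $\Delta(z)=\dist(z,\Omega)$ for $z\in\C^d$. The function $\A(\partial)\tilde u$ vanishes on $\Omega$, so it is $O(\Delta^{t-\mu_0})$ on $\R^d$. Also $|\partial^\gamma\rho(z)|\le C_{\gamma,l}(1+|z|)^{-l}e^{|\Im z|}$ for every $l$. Consequently $g=\A(\partial)u^m$ satisfies
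\begin{equation}\label{eq:resid}
|\partial^\gamma g(z)|\lesssim m^{|\gamma|+\mu_0-t}\bigl(1+m\Delta(\Re z)\bigr)^{t-\mu_0}e^{m|\Im z|}\lesssim m^{|\gamma|+\mu_0-t}e^{2m\Delta(z)}.
\end{equation}

To remove this residual, we add one complex variable. Consider the fixed bounded convex domain
\[
D=\{(z,\omega)\in\C^d\times\C:\ |\omega|+\Delta(z)/4<1\}.
\]
Let $\T$ consist of $\A(\partial_{\Re z})$ and the Cauchy--Riemann operators in $z$ and $\omega$, and let $s_0=s_0(\T)$. Put $m'=8m+s_0$ and $v_0=u^m(z)\omega^{m'}$, so that $\T v_0=(g\,\omega^{m'},0)$. On $D$ we have $|\omega|^{8m}\le e^{-2m\Delta(z)}$. By \eqref{eq:resid},
\[
\|\T v_0\|_{C^{s_0}(\overline D)}\lesssim m^{s_2-t},\qquad s_2:=s_0+\mu_0.
\]
Lemma~\ref{lem:solve} gives a holomorphic $V$ on $D$ with $\A(\partial_z)V=g\,\omega^{m'}$ and $|V|\lesssim m^{s_2-t}$. Let $v(z)$ be the coefficient of $\omega^{m'}$ in $V$. It is holomorphic on $\{\Delta<4\}$, and Cauchy's estimate gives
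\[
\A(\partial)v=g,\qquad|v(z)|\lesssim m^{s_2-t}\bigl(1-\Delta(z)/4\bigr)^{-m'}.
\]
Thus $U=u^m-v$ is $\A$-free, $\|u-U\|_{L^\infty(\Omega)}\lesssim m^{s_2-t}$, and $|U|\le e^{Cm}$ for $|z|\le2$. The homogeneous Taylor parts $U_j$ are $\A$-free and satisfy $\|U_j\|_\circ\le2^{-j}e^{Cm}$. Truncation at a suitable degree $C'm$ adds an error of at most $e^{-m}$.

For $u\in H^r_\A(\Omega)$ of norm at most one, apply this to $u_\delta$. For $t\ge r$, its $C^t$ norm is $O(\delta^{r-t-d})$. The total error is $O(\delta^r+m^{s_2-t}\delta^{r-t-d})$. Take $\delta\simeq m^{-(t-s_2)/(t+d)}$, with $t$ so large that $r(t-s_2)/(t+d)\ge r'$.
\end{proof}

\begin{lemma}[From polynomials to networks]\label{lem:convert}
Assume \eqref{Rk}. Let $p$ be an $\A$-free polynomial field of degree at most $m$, where $m\ge1$, with $\|p_j\|_\circ\le e^{Am}$ for all $j$. Then there is $f\in\Net$ with $n\le e^{Cm}$ and $\|p-f\|_{L^\infty(\Omega)}\le e^{-m}$. The constant $C$ may depend on $A$.
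\end{lemma}

\begin{proof}
Let $\Lambda=\{(w,a):w\in\Sp^{d-1},\ |a|\le1,\ \A(w)a=0\}$. For $q\in\Rg_j^N$ with $j>k$, put $[q]=\max_\Lambda|q(w)\cdot a|$. We first show that
\begin{equation}\label{eq:rep}
\text{there is }q'\in\Rg^N_j\text{ with }q-q'\in J\text{ and }\|q'\|_\circ\le C^j[q].
\end{equation}
If $[q]=0$, take $q'=0$. Otherwise, note that $|q\cdot B_\nu|\lesssim[q]$ on the real points of $X_\nu$ in the unit ball. These points are Zariski dense, so they include a regular point of $X_\nu$. Near that point they form a totally real analytic submanifold of maximal dimension, which is not pluripolar. By (F3), $|q\cdot B_\nu|\le C^j[q]$ on any fixed compact subset of $X_\nu$. By (F4) and the open mapping theorem, some entire $\tilde q$ has $\|\tilde q\|_\circ\le C^j[q]$ and $\tilde q\cdot B_\nu=q\cdot B_\nu$ on every $X_\nu$. The $X_\nu$ are cones, so the homogeneous part $q'$ of degree $j$ of $\tilde q$ has the same two properties. Lemma~\ref{lem:alg}(a) now gives \eqref{eq:rep}.

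Each $p_j$ is $\A$-free, so for $j>k$ it is annihilated by $I_j=J_j$. Comparing coefficients,
\[
\frac1{j!}|q(\partial)\cdot p_j|=\frac1{j!}|q'(\partial)\cdot p_j|\le C^j\|p_j\|_\circ\,[q].
\]
On the other hand, $\frac1{j!}q(\partial)\cdot\bigl(a(w\cdot x)^j\bigr)=q(w)\cdot a$. By the bipolar theorem, $p_j$ lies in $C^j\|p_j\|_\circ$ times the convex hull of the compact balanced set $\{a(w\cdot x)^j:(w,a)\in\Lambda\}$. Carath\'eodory's theorem then gives
\[
p_j=\sum_{i=1}^{O(j^{d-1})}a_i(w_i\cdot x)^j,\qquad\A(w_i)a_i=0,\qquad\sum_i|a_i|\le e^{Cm}.
\]
For $|t|\le1$, Taylor's formula reads
\[
t^j=\frac{j!}{k!\,(j-k-1)!}\int_0^1s^{j-k-1}\bigl(\sigma_k(t-s)+(-1)^j\sigma_k(-t-s)\bigr)\,ds .
\]
Rounding $s$ inside $\sigma_k$ to a grid of spacing $1/\ell$ changes the right side by $O(j^{k+1}/\ell)$. Substitute $t=w_i\cdot x$, and keep $\sum_{j\le k}p_j$ as the polynomial term. This gives an $\A$-free network with $O(m^d\ell)$ neurons and error at most $e^{Cm}/\ell$. Choose $\ell=\lceil e^{(C+1)m}\rceil$.
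\end{proof}

Proposition~\ref{prop:poly} and Lemma~\ref{lem:convert}, with $m$ a small multiple of $\log n$, prove the upper bounds in Theorem~\ref{thm:main}(ii).

\subsection{The algebraic rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Each $X_\nu$ is the complexification of a real subspace $W_\nu$ with $1\le\dim W_\nu\le d_*$. Put $\beta_\nu=\deg B_\nu$, and let $\beta$ be the largest of these degrees.

Suppose first that $u$ is smooth and $\A$-free on a convex neighborhood of $\overline\Omega$. Let $p$ be its Taylor polynomial of degree $k$ at $0$, which is $\A$-free. We claim that $q(\partial)\cdot(u-p)=0$ for all $q\in J_j$ and all $j$. For $j>k$ this follows from \eqref{Rk}. For $j\le k$, condition \eqref{Rk} shows that all derivatives of order $k+1-j$ of $q(\partial)\cdot u$ vanish. So this function equals its Taylor polynomial $q(\partial)\cdot p$.

Consider the following system for scalar unknowns $v_\nu$, in which $y$ runs over a basis of $W_\nu^\perp$:
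\begin{equation}\label{eq:pot}
\sum_\nu B_\nu(\partial)v_\nu=u-p,\qquad y\cdot\nabla v_\nu=0 .
\end{equation}
Its compatibility conditions are $q(\partial)\cdot(u-p)=0$ for those $q$ with $q\cdot B_\nu=0$ on every $X_\nu$. By Lemma~\ref{lem:alg}(a) and the claim, they hold. By (F1), Lemma~\ref{lem:solve} and Sobolev embedding, \eqref{eq:pot} has a solution in $\Omega$ with
\[
\|v_\nu\|_{C^{k+1+\beta}(\overline\Omega)}\lesssim\|u\|_{H^{k+s_1}(\Omega)},
\]
where $s_1$ depends only on $\A$. If there are no wave varieties, the claim gives $u=p$ directly.

Since $\Omega$ is convex, $v_\nu$ is a function on the orthogonal projection of $\Omega$ onto $W_\nu$, with bounded derivatives up to order $k+1+\beta$. Apply Theorem~\ref{thm:LMX} there, with activation $\sigma_{k+\beta_\nu}$, smoothness $k+1+\beta_\nu$ and error norm $H^{\beta_\nu}$. It gives networks $v_{\nu,n}$ with fixed weights in $W_\nu$ and
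\[
\|v_\nu-v_{\nu,n}\|_{H^{\beta_\nu}(\Omega)}\lesssim n^{-(k+1)/d_*}\|u\|_{H^{k+s_1}(\Omega)}.
\]
The field $B_\nu(\partial)\sigma_{k+\beta_\nu}(w\cdot x+b)$ is a multiple of $B_\nu(w)\sigma_k(w\cdot x+b)$, and $\A(w)B_\nu(w)=0$ for $w\in W_\nu$. So $p+\sum_\nu B_\nu(\partial)v_{\nu,n}$ is an $\A$-free network with $O(n)$ neurons. Its $L^2$ distance from $u$ obeys the same bound.

For general $u$, apply this to $u_\delta$. We obtain
\[
E_n\lesssim\delta^r+n^{-(k+1)/d_*}\delta^{\min\{0,\,r-k-s_1\}},
\]
and the choice $\delta\simeq n^{-\alpha/r}$ finishes the proof.
\end{proof}

\subsection{Smooth targets and other activation functions}

\begin{corollary}\label{cor:cons}
Assume the hypotheses of Proposition~\ref{prop:lower}, which hold in case (ii) of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] In the Fr\'echet space of $\A$-free fields in $C^\infty(\overline\Omega)$, those with $\dist_{L^2}(u,\Net)=O(n^{-\alpha})$ for some $\alpha>0$ form a meager set. No field outside this set has a representation
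\[
u(x)=\int_{\Sp^d}\sigma_k(w\cdot x+b)\,\psi(w,b)\,d\pi(w,b),\qquad\A(w)\psi(w,b)=0,
\]
with a finite measure $\pi$ and $\psi\in L^1(\pi)$.
\item[(b)] Let $\sigma$ be any bounded continuous activation function. For each small $\varepsilon>0$ there is $u\in H^r_\A(\Omega)$ of norm one with the following property. If $f=\sum_ja_j\sigma(w_j\cdot x+b_j)$ has $w_j\ne0$ and $\A(w_j)a_j=0$ for all $j$, and $\|u-f\|_{L^2(\Omega)}\le\varepsilon$, then
\[
\sum_j|a_j|\ge\exp(c\,\varepsilon^{-1/r}).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The sets $S_l=\{u:\dist_{L^2}(u,\Net)\le l\,n^{-1/l}\text{ for all }n\}$, $l\in\mathbb N$, are closed. Suppose that one of them has an interior point. Taking differences, we get $\dist_{L^2}(u,\Sigma_{2n}^k(\A))\lesssim n^{-1/l}\|u\|_{H^t}$ for some $t$ and all smooth $\A$-free $u$. This contradicts Proposition~\ref{prop:lower}(a). So $\bigcup_lS_l$ is meager. A representation of the stated form would give the rate $n^{-1/2}$, by sampling $n$ neurons from the measure $|\psi|\,d\pi$.

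(b) Apply Proposition~\ref{prop:lower}(b) with $M$ a small multiple of $\varepsilon^{-1/r}$, and normalize $u$ in $H^r$.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Constraints with potentials.}
Suppose that $\Rg^N/I$ is nonzero and torsion-free, as it is for the divergence and the curl. Any $q\in J$ lies in the row space of $\A$ at generic real points. Hence $gq\in I$ for some $g\ne0$, and so $J=I$. The only wave variety is $\C^d$. This is case (iii) with $d_*=d$. For the divergence, the sharper exponent of~\cite{HLT} is available.

\paragraph{Scalar equations.}
Let $\A=P$ be a single polynomial. If $q\in J\setminus(P)$, then its products with powers of a linear form not dividing $P$ also lie in $J\setminus(P)$. So \eqref{Rk} means $J=(P)$. This holds exactly when $P$ is a product of non-proportional irreducible real polynomials, each of which changes sign~\cite[Theorem 4.5.1]{BCR}. The wave varieties are then the zero sets of the factors. Thus the rate is algebraic if and only if $P$ is a product of non-proportional real linear forms. The Laplacian is in case (i). The wave operator is in case (iii) in one space dimension, and in case (ii) in all higher dimensions.

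\paragraph{Symmetric hyperbolic systems.}
Let $\A(\tau,\xi)=\tau+\sum_jA_j\xi_j$ with real symmetric matrices $A_j$. Modulo $I$, every $q$ is independent of $\tau$. If such a $q$ belongs to $J$, then $q(\xi)$ annihilates a basis of eigenvectors of $\sum_jA_j\xi_j$ for each real $\xi\ne0$. Hence $J=I$. The module $\Rg^N/I$ is free over $\C[\xi]$, so its associated varieties are the components of $\{\det\A=0\}$. By the Motzkin--Taussky theorem~\cite{MT}, these are all linear exactly when the $A_j$ commute. So on a convex $C^1$ domain the rate is algebraic if the $A_j$ commute, and logarithmic otherwise. Linear acoustics in two or more space dimensions belongs to the second class.

\paragraph{Maxwell's equations.}
Here the usual space-time cylinders are covered, although their boundaries are not $C^1$.

\begin{corollary}\label{cor:maxwell}
Let $\Omega=(0,T)\times D$, with $D\subset\R^3$ a bounded convex domain, and let $\A$ be the system
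\[
\partial_tE=\nabla\times B,\qquad\partial_tB=-\nabla\times E,\qquad\nabla\cdot E=\nabla\cdot B=0.
\]
For all $k\ge0$ and $0<r'<r$, we have $(\log n)^{-r}\lesssim E_n\lesssim(\log n)^{-r'}$. The conclusions of Corollary~\ref{cor:cons} also hold.
\end{corollary}

\begin{proof}
Modulo the evolution equations, any $q=(q_E,q_B)$ is independent of $\tau$. For real $\xi\ne0$, the kernels of $\A(\pm|\xi|,\xi)$ together span $\xi^\perp\times\xi^\perp$. So if $q\in J$, then $q_E$ and $q_B$ are parallel to $\xi$, and hence are polynomial multiples of $\xi$. Thus $J=I$, and the upper bound follows from Proposition~\ref{prop:poly} and Lemma~\ref{lem:convert}.

For the lower bound, choose a point of $\partial D$ with a unique supporting plane, and rotate so that its inner normal is $e_1$. Let $X=\{\tau^2=\xi\cdot\xi\}$. The symbol is injective outside $X$, so $Z(q)\subset X$ for every $q$. Take
\[
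\zeta=(0;\,i,1,0),\qquad a=(E,B)=\bigl((i,1,0),\,0\bigr),
\]
and let $q$ select the second component of $E$. Then \eqref{eq:evan} holds, and \eqref{eq:half} holds at the chosen point at time $T/2$. Proposition~\ref{prop:lower} applies.
\end{proof}

\begin{remark}
Some hypothesis on the boundary is necessary in case (ii). Let $\Omega$ be a double cone contained in the domain of determinacy of its base, for a symmetric hyperbolic system, and let $r>1/2$. Approximate the Cauchy data by Theorem~\ref{thm:LMX}. Each neuron evolves into at most $N$ plane waves, and the energy inequality gives an algebraic rate. Approximation of Cauchy data is also the method of~\cite{Flash}, whose targets are global solutions. The fields in Proposition~\ref{prop:lower} solve the equations only locally, as do fields produced by sources outside the domain.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

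On convex $C^1$ domains, a homogeneous constraint can be built into a shallow ReLU$^k$ network at polynomial cost exactly when \eqref{Rk} holds and all wave varieties are linear. This explains the good behavior of divergence-free networks, and shows that it does not extend to Maxwell's equations or to symmetric hyperbolic systems with non-commuting coefficients. For these systems, training the hidden parameters or allowing large weights does not restore an algebraic worst-case rate. Two quantitative questions remain open here. We have not determined the best exponent in case (iii), and we have removed the arbitrarily small gap between the exponents in case (ii) only for the ball.

\end{document}
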